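# Smallest counterexamples and failure sets for a best-of-n win-rate bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goyal showed that a conjectured bound of Beirami et al., which relates the win rate of best-of-n sampling to its Kullback–Leibler divergence, has a counterexample at each budget $n\ge2$. The counterexample changes with the budget. This note asks at which budgets one discrete reference distribution can fail, and how many responses it needs. The possible sets of failing budgets are exactly the finite subsets of $\{2,3,\dots\}$. As $n\to\infty$, the smallest counterexample has $\bigl(\frac{3e}{2\sqrt5}+o(1)\bigr)n2^{n/2}$ responses, and the supremum of the violation, measured in divergence, is $\bigl(\frac5{2e^2}+o(1)\bigr)n^{-2}2^{-n}$. Two explicit results repair the conjecture. It holds for every discrete reference and every $n\ge2$ after $2^{-n}$ is added to the divergence. On $k$ responses it holds unchanged whenever $n\ge2\log_2k+6$.

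## 1 The question

A reference distribution $p$ gives positive probabilities $p_i$ to $k$ responses with distinct rewards. The value $k=\infty$ is allowed and means countably many responses. Let $u_i$ be the reference probability of a reward below that of response $i$, and put $v_i=u_i+p_i$. Call $[u_i,v_i]$ the *cell* of the response. The cells have disjoint interiors and cover $[0,1]$ up to a null set.

At an integer budget $n\ge2$, the best of $n$ independent draws is response $i$ with probability $q_i=v_i^n-u_i^n$. Its win rate against a fresh draw, with half credit for a tie, and its divergence from $p$ are

$$W=\sum_iq_i\frac{u_i+v_i}2,\qquad D=\sum_iq_i\log\frac{q_i}{p_i}.$$

Logarithms without a subscript are natural. Conjecture 7.2 of Beirami et al. [2] asserts that

$$W\le\ell^{-1}(D),\qquad \ell(w)=\log\frac w{1-w}+\frac1w-2.\tag{1}$$

The derivatives of $\ell$ are

$$\ell'(w)=\frac{2w-1}{w^2(1-w)},\qquad \ell''(w)=\frac{4w^2-5w+2}{w^3(1-w)^2}>0.$$

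On $[1/2,1)$ the function $\ell$ is convex and increases from $0$ to $\infty$. Define the *gap*

$$\Gamma_n=\ell(W)-D.$$

Then $p$ violates (1) exactly when $\Gamma_n>0$. In that case say that $p$ *fails at budget $n$*.

Goyal [4] constructs a failing distribution for each $n$. It depends on $n$ and has more than $(8n+8)^n$ responses. In applications the reference is fixed and the budget varies. This suggests reversing the quantifiers.

*At which budgets can a single reference distribution fail, and how many responses does it need in order to fail at budget $n$?*

Theorem 1 gives explicit limits on the win rate, the gap and the budget of any counterexample. Theorem 2 finds the supremum of the gap and the least number of responses as $n\to\infty$, with exact leading constants. Theorem 3 determines all possible sets of failing budgets. Prior work is discussed in Section 7.

## 2 The contribution of one response

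Put $f(x)=nx^{n-1}$ and

$$w_0=\frac n{n+1},\qquad D_0=\ell(w_0)=\log n-\frac{n-1}n,\qquad L=\ell'(w_0)=\frac{(n-1)(n+1)^2}{n^2}.$$

For a cell $[u,v]$, write $h=v-u$ and $q=v^n-u^n$. Define

$$A=\int_u^v\Bigl(x-\frac{u+v}2\Bigr)f(x)\,dx=\frac12\int_u^v(x-u)(v-x)f'(x)\,dx,\qquad B=\int_u^vf\log\frac{hf}q\,dx.\tag{2}$$

Both are positive. They are the win rate that the cell loses and the divergence that it saves, relative to a continuous reference. With sums taken over all cells,

$$W=w_0-\sum A,\qquad D=D_0-\sum B.$$

The tangents of $\ell$ at $w_0$ and at $W$ give

$$\sum(B-LA)\le\Gamma_n\le\sum\bigl(B-\ell'(W)A\bigr).\tag{3}$$

The function $f'$ is nondecreasing. If the cell contains an interval $[x,x+\eta]$, then (2) gives

$$\frac{f'(x)\eta^3}{12}\le A\le\frac{f'(v)h^3}{12}.\tag{4}$$

Closed forms are also available. For $u>0$, put

$$z=\frac n2\log\frac vu,\qquad m=\frac h{\log(v/u)}\in[u,v].$$

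Define $\Lambda(z)=\log(\sinh z/z)$ and $T(z)=z\Lambda'(z)=z\coth z-1$. Both functions vanish at $0$. Both are increasing and convex for $z>0$, since $\Lambda''=z^{-2}-\sinh^{-2}z$ and $T''=2T/\sinh^2z$. Then

$$A=\frac{qm}{n+1}\bigl(T(z)-T(z/n)\bigr),\qquad B=q\,b_n(z),\tag{5}$$

where

$$b_n(z)=\Bigl(1-\frac1n\Bigr)T(z)-\Lambda(z)+\Lambda(z/n).$$

For the first formula, integration gives $2(n+1)A=nh(u^n+v^n)-q(u+v)$. Now use $u^n+v^n=q\coth z$ and $u+v=h\coth(z/n)$. For the second, substitute $x=\sqrt{uv}\,e^{s/n}$. Under $f\,dx/q$, the variable $s$ has density proportional to $e^s$ on $[-z,z]$, so its mean is $T(z)$. Also $\log(hf/q)=(1-1/n)s-\Lambda(z)+\Lambda(z/n)$.

For $u=0$, set $z=\infty$, $T(z)/z=1$ and $\operatorname{sech}z=0$.

**Lemma 1.** *For $n\ge2$, every cell satisfies*

$$B\le D_0q,\qquad B\le\frac{n+1}{2v}A,\tag{6}$$

$$\frac{qh}6\cdot\frac{T(z)}z\le A\le\frac{n-1}{2(n+1)}\,q\,(1-\operatorname{sech}z).\tag{7}$$

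*Proof.* By continuity, assume $u>0$. Taylor's formula and $\Lambda''(t)\le t^{-2}$ give

$$b_n(z)=\int_{z/n}^z\Bigl(t-\frac zn\Bigr)\Lambda''(t)\,dt\le\log n-1+\frac1n=D_0.$$

The second bound uses the sharp logarithmic Sobolev inequality on the two-dimensional sphere; see [6] or [3, Corollary 2]. With averages over the uniform probability measure, it states that

$$\mathbb E\Bigl[\phi^2\log\frac{\phi^2}{\mathbb E\phi^2}\Bigr]\le\mathbb E|\nabla\phi|^2.$$

The height $t$ is uniform on $[-1,1]$, and a function of the height has $|\nabla\phi|^2=(1-t^2)\phi'(t)^2$. Map $[-1,1]$ affinely onto $[u,v]$ and take $\phi^2=f$. The result is

$$B\le\frac14\int_u^v(x-u)(v-x)\frac{f'(x)^2}{f(x)}\,dx=\frac{n-1}2\,A\;\mathbb E\frac1Y,$$

where $Y$ has density proportional to $(1-u/x)_+(v-x)x^{n-1}$ on $[0,v]$. The factor $(1-u/x)_+$ is nondecreasing. By Chebyshev's association inequality, removing it can only increase the mean of $1/x$. Hence

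$$\mathbb E\frac1Y\le\frac{\int_0^v(v-x)x^{n-2}\,dx}{\int_0^v(v-x)x^{n-1}\,dx}=\frac{n+1}{(n-1)v}.$$

This proves (6).

By (5), $A$ equals $\frac{n-1}{2(n+1)}qh$ times the slope of the chord of $T$ over $[z/n,z]$. By convexity, this slope lies between the slopes over $[0,z]$ and $[z/2,z]$. These are $T(z)/z$ and $\tanh(z/2)$. The lower bound in (7) follows. For the upper bound, use

$$h=v(1-e^{-2z/n})\le1-e^{-z}\le\tanh z,\qquad \tanh z\,\tanh(z/2)=1-\operatorname{sech}z.\qquad\square$$

Summing (7) shows that $1/2\le W<w_0$ for every reference distribution.

## 3 Explicit limits at every budget

**Theorem 1.** *Suppose that a reference distribution on $k\le\infty$ responses fails at a budget $n\ge2$. Then*

$$\frac{n-1}n<W<\frac n{n+1},\qquad \Gamma_n<2^{-n},\qquad n<2\log_2k+6.$$

*Proof.* **The win rate.** Let $g$ equal $q/h$ on each cell. Let $X$ have density $g$ and distribution function $G$. Put $Z=G(X)/g(X)$ and $\mu=1-W$. Since $\mathbb EX=W$ and $G(X)$ is uniform,

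$$\mathbb EZ=\int_0^1G=\mu,\qquad \mathbb E\log Z=-1-D.$$

The inequality $D<\ell(W)$ is therefore equivalent to

$$\log\mathbb EZ-\mathbb E\log Z<\chi(\mu),\qquad \chi(t)=\log(1-t)+\frac t{1-t}.$$

Given the cell that contains $X$, the variable $G(X)$ is uniform on $[u^n,v^n]$. Thus $Z$ equals its conditional mean times $1+\sigma U$, where $\sigma=\tanh z$ and $U$ is uniform on $[-1,1]$. Apply Jensen's inequality to the conditional means. It gives

$$\sum q\,\psi(\sigma)<\chi(\mu),\qquad \psi(\sigma)=-\mathbb E\log(1+\sigma U)=\sum_{j\ge1}\frac{\sigma^{2j}}{2j(2j+1)}.\tag{8}$$

Put $\kappa=1-\log2=\psi(1)=\chi(1/2)$. The next claim is

$$\psi(\sigma)\ge\kappa\bigl(1-\sqrt{1-\sigma^2}\bigr),\qquad0\le\sigma\le1.\tag{9}$$

Let $\alpha_j$ and $\beta_j$ be the coefficients of $\sigma^{2j}$ on the left and right. Both sequences are positive and sum to $\kappa$. Since $\kappa<1/3$,

$$\alpha_1=\frac16>\frac\kappa2=\beta_1,\qquad \alpha_2=\frac1{20}>\frac\kappa8=\beta_2.$$

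For $j\ge2$,

$$\frac{\alpha_{j+1}/\beta_{j+1}}{\alpha_j/\beta_j}=\frac{2j(2j+1)}{(2j-1)(2j+3)}<1.$$

So $\alpha_j-\beta_j$ is nonnegative up to some index $J$ and negative afterwards. Hence $\sum(\alpha_j-\beta_j)\sigma^{2j}\ge\sigma^{2J}\sum(\alpha_j-\beta_j)=0$, which is (9).

Now $\sqrt{1-\sigma^2}=\operatorname{sech}z$ and $\sum A=\mu-1/(n+1)$. Combining (7), (8) and (9) gives

$$H(\mu)<0,\qquad H(t)=(n+1)t-1-\frac{n-1}{2\kappa}\chi(t).$$

The function $H$ is concave, and $H(1/2)=0$. Also

$$\frac{(1-t)\chi(t)}{t^2}=\sum_{j\ge2}\frac{t^{j-2}}{j(j-1)}$$

is increasing. Comparing $t=1/n$ with $t=1/2$ gives $n(n-1)\chi(1/n)\le2\kappa$, that is, $H(1/n)\ge0$. Thus $H\ge0$ on $[1/n,1/2]$. Since $\mu\le1/2$, it follows that $\mu<1/n$.

**The gap.** For $n=2$, the bound $D\ge0$ gives $\Gamma_2\le\ell(2/3)<1/4$. Let $n\ge3$, and put

$$c=\ell'\Bigl(\frac{n-1}n\Bigr)=n\Bigl(1-\frac1{(n-1)^2}\Bigr)\ge n-1,\qquad \tau=\frac{n+1}{2c}.$$

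The bound on $W$ and (3) give

$$0<\Gamma_n\le\sum(B-cA).\tag{10}$$

By (6),

$$(B-cA)_+\le B\,(1-v/\tau)_+\le D_0\int_u^vf(x)(1-x/\tau)_+\,dx.$$

Summation gives $\sum(B-cA)_+\le D_0\tau^n/(n+1)$. Here

$$2\tau=\Bigl(1+\frac1n\Bigr)\Bigl(1+\frac1{n(n-2)}\Bigr).$$

For $n=3$, one has $(2\tau)^3=(16/9)^3<6$ and $D_0<4/6$. For $n\ge4$, one has $(2\tau)^n\le e^{3/2}<6$. In that range $\log n\le1+n/e^2$ gives $D_0\le n/7+1/4\le(n+1)/6$. In both cases

$$\sum(B-cA)_+<2^{-n}.\tag{11}$$

Thus $\Gamma_n<2^{-n}$.

**The budget.** A single response has gap zero, so $k\ge2$. This settles $n\le7$. Let $n\ge8$ and $k<\infty$, and put $x_*=1-2/n$. By (6), a cell with $v>x_*$ satisfies

$$cA-B\ge n\Bigl(1-\frac1{(n-1)^2}-\frac{n+1}{2(n-2)}\Bigr)A\ge n\Bigl(1-\frac1{49}-\frac34\Bigr)A\ge\frac{2n}9A.$$

These cells cut $[x_*,1]$ into at most $k$ pieces. By Hölder's inequality, the cubes of the lengths of the pieces sum to at least $8/(n^3k^2)$. Also $f'(x_*)\ge n(n-1)e^{-2}$. Hence (4) gives

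$$\sum_{v>x_*}(cA-B)\ge\frac{4(n-1)}{27e^2nk^2}\ge\frac7{54e^2k^2}>\frac1{64k^2}.$$

With (10) and (11), this yields $2^n<64k^2$. $\square$

## 4 The largest gap and the smallest counterexample

Let $k_n$ be the least number of responses of a distribution that fails at budget $n$. Put

$$\gamma_n=\frac5{2e^2\,n^2\,2^n}.$$

**Theorem 2.** *There is a sequence $\varepsilon_n\to0$ for which the following statements hold for all sufficiently large $n$.*

*(a) Every distribution on $k\le\infty$ responses that fails at budget $n$ has*

$$\Gamma_n\le(1+\varepsilon_n)\gamma_n-(1-\varepsilon_n)\frac9{8k^2}.$$

*(b) For every integer $k\ge2^{n/2}$, some distribution on $k$ responses has*

$$\Gamma_n\ge(1-\varepsilon_n)\gamma_n-(1+\varepsilon_n)\frac9{8k^2}.$$

*Consequently, as $n\to\infty$,*

$$\sup_p\Gamma_n\sim\frac5{2e^2\,n^2\,2^n},\qquad k_n\sim\frac{3e}{2\sqrt5}\,n\,2^{n/2}.$$

The two terms come from different responses. The gain $\gamma_n$ comes from cells just below the median. The loss $9/(8k^2)$ comes from cells near the top.

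For $\theta>0$, define the *surplus* of a cell by

$$S_\theta=B-\frac{n-1}{2\theta}A.$$

The slope $L$ in (3) corresponds to

$$\theta_n=\frac{n-1}{2L}=\frac{n^2}{2(n+1)^2},\qquad \theta_n^n\sim e^{-2}2^{-n}.$$

Put $a_n(z)=\frac{n-1}{2(n+1)}\bigl(T(z)-T(z/n)\bigr)$ and $\rho_n=1-b_n/a_n$. For $u>0$, equation (5) becomes

$$S_\theta=q\,a_n(z)\Bigl(1-\frac m\theta-\rho_n(z)\Bigr).\tag{12}$$

Three estimates for these factors are needed. First, the series $\Lambda(z)=z^2/6-z^4/180+O(z^6)$ gives

$$a_n(z)=\Bigl(1-\frac1n\Bigr)^2\Bigl(\frac{z^2}6-\frac{2+2n^{-2}}{180}z^4\Bigr)+O(z^6),$$

$$b_n(z)=\Bigl(1-\frac1n\Bigr)^2\Bigl(\frac{z^2}6-\frac{3+2n^{-1}+n^{-2}}{180}z^4\Bigr)+O(z^6).$$

The remainders are uniform for $n\ge2$ and $0<z\le1$. In that range,

$$a_n(z)=\frac{z^2}6\bigl(1+O(n^{-1}+z^2)\bigr),\qquad \rho_n(z)=\frac{z^2}{30}\bigl(1+O(n^{-1}+z^2)\bigr).\tag{13}$$

Second, $q=v^n(1-e^{-2z})$ and $v^{n/3}-u^{n/3}=v^{n/3}(1-e^{-2z/3})$. As $n\to\infty$ and $z\to0$, it follows that

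$$q\,a_n(z)=\Bigl(\frac98+o(1)\Bigr)\bigl(v^{n/3}-u^{n/3}\bigr)^3.\tag{14}$$

Third, there is an absolute constant $C$ such that, for all $z>0$ and $n\ge2$,

$$\min(z^2,1)\le C\bigl(\rho_n(z)_++n^{-1}\bigr).\tag{15}$$

Indeed, convexity gives $0\le\Lambda(z/n)\le T(z/n)\le T(z)/n$. Hence $\rho_n=\rho+O(1/n)$ uniformly in $z$, where $\rho=2\Lambda/T-1$. The function $T(t)/t^2=\sum_{j\ge1}2/(t^2+\pi^2j^2)$ is strictly decreasing. Thus $\Lambda(z)=\int_0^zT(t)\,dt/t>T(z)/2$, and so $\rho>0$. Also $\rho(z)\sim z^2/30$ at $0$ and $\rho(z)\to1$ at infinity. These facts give (15).

**Lemma 2.** *As $n\to\infty$, uniformly over reference distributions and over $1/3\le\theta\le2/3$,*

$$\sum(S_\theta)_+\le\Bigl(\frac52+o(1)\Bigr)\frac{\theta^n}{n^2}.$$

*Proof.* Put $\lambda=(\log n)/n$. By (6), the cells with $v\le\theta e^{-3\lambda}$ contribute at most $D_0\theta^nn^{-3}=o(\theta^n/n^2)$.

Consider any other cell with $S_\theta>0$. By (6), it has $A=O(\lambda q)$. If $z\ge1$, then (7) gives $h=O(\lambda)$. If $z<1$, then $h\le2z/n=O(\lambda)$. In both cases $u\ge\theta-O(\lambda)>0$.

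Put $y=1-m/\theta$. Equation (12) gives $\rho_n(z)<y\le O(\lambda)$. By (15), $z^2=O(\lambda)$. Thus (13) applies and shows that $y>0$. It also gives

$$\frac{S_\theta}q\le(1+o(1))\frac{z^2}6\Bigl(y-(1-o(1))\frac{z^2}{30}\Bigr)\le\Bigl(\frac54+o(1)\Bigr)y^2.$$

The last step maximizes a quadratic in $z^2$.

Now $h\le2z/n=O(\sqrt\lambda/n)$, so $yh=o(n^{-2})$. For every $x$ in the cell,

$$y^2\le(1-x/\theta)_+^2+2yh/\theta=(1-x/\theta)_+^2+o(n^{-2}).$$

For large $n$ these cells lie in $[0,\theta+1/n]$, so their selected probabilities sum to $O(\theta^n)$. Integrate the last bound against $f$ and sum over the cells. The claim follows from

$$\int_0^\theta f(x)(1-x/\theta)^2\,dx=\frac{2\theta^n}{(n+1)(n+2)}.\qquad\square$$

*Proof of Theorem 2.* **Part (a).** All estimates in this part are uniform over the distributions that fail at budget $n$. Inequality (10) and $c\ge n-1$ give

$$0<\sum\bigl(B-(n-1)A\bigr)=\sum S_{2/3}-\frac{n-1}4\sum A.$$

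Lemma 2 therefore implies

$$w_0-W=\sum A=O\bigl((2/3)^n\bigr).\tag{16}$$

Put $\theta=(n-1)/(2\ell'(W))$, so that $\Gamma_n\le\sum S_\theta$ by (3). On $[1/2,w_0]$ one has $\ell''=O(n^2)$. Hence (16) gives $\theta/\theta_n=1+O(n(2/3)^n)$. It follows that $\theta\to1/2$ and $\theta^n\sim\theta_n^n$. A second use of Lemma 2 gives

$$\sum(S_\theta)_+\le(1+o(1))\gamma_n.\tag{17}$$

This settles $k=\infty$.

For finite $k$, fix $R>0$ and call a cell *high* if $v^n>e^{-R}$. By (7) and $n(1-e^{-2z/n})\ge1-e^{-2z}$, a high cell satisfies

$$nA\ge\frac{e^{-2R}}6(1-e^{-2z})^2\,\frac{T(z)}z.$$

The right side is positive and increasing in $z$. So (16) forces $z\to0$ uniformly over the high cells. For these cells $m\to1$, and the last factor in (12) tends to $-1$. By (14),

$$-S_\theta=\Bigl(\frac98+o(1)\Bigr)\bigl(v^{n/3}-u^{n/3}\bigr)^3.$$

There are at most $k$ high cells, and their increments $v^{n/3}-u^{n/3}$ sum to at least $1-e^{-R/3}$. Hölder's inequality and (17) give

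$$\Gamma_n\le(1+o(1))\gamma_n-\Bigl(\frac98-o(1)\Bigr)\frac{(1-e^{-R/3})^3}{k^2}.$$

Let $R$ tend to infinity sufficiently slowly with $n$. This proves (a).

**Part (b).** Put $M=\lceil\sqrt{n\log n}\,\rceil$ and $K=k-M-1$. Then $K\sim k$ uniformly for $k\ge2^{n/2}$. Define

$$x_j=\theta_n\exp(-15j^2/n^2),\qquad0\le j\le M.$$

Use the following $k$ cells:

- one bottom cell $[0,x_M]$;
- $M$ middle cells $[x_j,x_{j-1}]$;
- $K$ top cells that divide $[\theta_n,1]$ with equal increments of $x^{n/3}$.

Write $S=S_{\theta_n}$. By (3), $\Gamma_n\ge\sum S$.

The bottom cell has $A\le q\le\theta_n^nn^{-15}$. Its surplus is at least $-LA=-o(\gamma_n)$.

The $j$th middle cell has $z=15(j-\frac12)/n$, which tends to zero uniformly. Write its points as $x=\theta_ne^{-s/n}$. Then $s$ ranges over $[15(j-1)^2/n,\,15j^2/n]$. This interval has length $2z$ and contains $nz^2/15$. Also $s=O(\log n)$. Uniformly over the middle cells and their points,

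$$nz^2=15s+o(1),\qquad n(1-m/\theta_n)=s+o(1).$$

Equations (12) and (13) give

$$\frac{n^2S}q=\frac54s^2+o(1)\,(1+s^2).$$

In the variable $s$, the measure $f\,dx$ is $\theta_n^ne^{-s}\,ds$. The middle cells cover $0\le s\le15M^2/n$, and this upper limit tends to infinity. Their total surplus is

$$\frac{\theta_n^n}{n^2}\Bigl(\frac54\int_0^\infty s^2e^{-s}\,ds+o(1)\Bigr)=(1+o(1))\gamma_n.$$

Each top cell has $v^{n/3}-u^{n/3}\le1/K$. Hence $z\le3/(2K\theta_n^{n/3})=O(2^{-n/6})$. Also

$$\frac m{\theta_n}-1+\rho_n(z)\le\frac1{\theta_n}-1+o(1)=1+o(1).$$

By (12) and (14), each top cell has $S\ge-(9/8+o(1))K^{-3}$. Adding the three contributions proves (b).

Part (a) gives $\sup_p\Gamma_n\le(1+o(1))\gamma_n$. Letting $k\to\infty$ in (b) gives the matching lower bound. By (a), failure requires $k^2\ge(1-o(1))\,9/(8\gamma_n)$. By (b), failure occurs once $k^2\ge(1+o(1))\,9/(8\gamma_n)$. Since $9/(8\gamma_n)=\frac{9e^2}{20}n^22^n$, the formula for $k_n$ follows. $\square$

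## 5 Every finite set of budgets

**Theorem 3.** *A reference distribution with finite or countable support fails at only finitely many budgets. Conversely, let $N$ be any finite subset of $\{2,3,\dots\}$, and let $\delta>0$. Some finitely supported reference distribution with $\max_ip_i\le\delta$ fails at every budget in $N$ and at no other budget.*

*Proof.* **Large budgets.** Every reference distribution has a cell that contains a subinterval of $[3/4,1]$ of some length $\eta>0$. Suppose that the distribution fails at a budget $n\ge11$.

By (4), that cell has $A\ge(3/4)^{n-2}\eta^3$. By (6), every cell with $v\ge2/3$ has

$$B-cA\le\Bigl(\frac34(n+1)-(n-1)\Bigr)A\le-A.$$

By (4) and (6), every cell with $v<2/3$ has $B\le n^3(2/3)^{n-3}h^3$. Inequality (10) now gives

$$(3/4)^{n-2}<n^3(2/3)^{n-3}\,\eta^{-3}\sum_ip_i^3.\tag{18}$$

This bounds $n$ in terms of $\eta^{-3}\sum_ip_i^3$ alone. The first assertion follows.

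**Prescribing the signs.** Define

$$P_n(\xi)=\xi^{n-3}(\theta_n-\xi).$$

Up to a positive factor, this will be the contribution to $\Gamma_n$ of a short cell at $\xi$. One positive weight cancels these contributions at all budgets simultaneously. Indeed, $\int_0^{1/2}\xi^{n-1}\log\frac1{2\xi}\,d\xi=2^{-n}/n^2$, and therefore

$$\int_0^{1/2}P_n(\xi)\,\xi^2\log\frac1{2\xi}\,d\xi=\frac{\theta_n}{2^nn^2}-\frac1{2^{n+1}(n+1)^2}=0\qquad(n\ge2).\tag{19}$$

Put $V_n(\xi)=P_n(\xi)/|P_n(3/4)|$. Since $0<\theta_n<1/2$,

$$V_n(3/4)=-1,\qquad |V_n(\xi)|\le2(4\xi/3)^{n-3}\quad(0<\xi<1/2).\tag{20}$$

For $0<\xi<1/2$, the sequence $V(\xi)=(V_n(\xi))_{n\ge2}$ thus lies in the space $c_0$ of null sequences with the supremum norm. The finite nonnegative combinations of these sequences are dense in $c_0$.

To prove this, suppose otherwise. The Hahn–Banach theorem gives a nonzero absolutely summable sequence $(y_n)$ such that

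$$\Phi(\xi)=\sum_{n\ge2}y_nV_n(\xi)\ge0\qquad(0<\xi<1/2).$$

By (20), $\xi|V_n(\xi)|\le3/2$. So $\Phi$ is continuous and can be integrated term by term against the weight in (19). The integral is zero, and hence $\Phi$ vanishes identically. Let $r$ be the least index with $y_r\ne0$. By (20), as $\xi\downarrow0$,

$$\xi^{3-r}\Phi(\xi)\longrightarrow\frac{y_r\theta_r}{|P_r(3/4)|}\ne0.$$

This contradiction proves density.

The sequence that equals $2$ on $N$ and $0$ elsewhere belongs to $c_0$. Choose distinct $\xi_1,\dots,\xi_J\in(0,1/2)$ and weights $t_j>0$ such that $\sum_{j=1}^Jt_jV(\xi_j)$ is at distance less than $1$ from it. Add $\xi_0=3/4$ and $t_0=1$. Then

$$\sum_{j=0}^Jt_jP_n(\xi_j)\quad\text{is positive for }n\in N\text{ and negative for all other }n\ge2.\tag{21}$$

**The distribution.** For small $\varepsilon>0$, take the disjoint cells $[\xi_j,\xi_j+\varepsilon t_j^{1/3}]$ for $0\le j\le J$. Divide the rest of $[0,1]$ into finitely many cells of length at most $\varepsilon^4$.

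With $\eta=\varepsilon$, one has $\eta^{-3}\sum_ip_i^3\le1+\sum_jt_j$. By (18), there is an $n_1$, independent of $\varepsilon$, such that no budget above $n_1$ fails. Enlarge $n_1$ so that $N\subseteq[2,n_1]$.

Fix $n\le n_1$ and let $\varepsilon\to0$. By (4), (6) and $v\ge h$, every cell has $A=O(h^3)$ and $B=O(h^2)$. The cells of length at most $\varepsilon^4$ therefore contribute $O(\varepsilon^4)$ to $\sum A$ and to $\sum B$. For the cell at $\xi_j$, equations (4), (5) and (13) give

$$A\sim\frac{n(n-1)}{12}\,\xi_j^{n-2}t_j\varepsilon^3,\qquad \frac BA=\frac{n-1}{2m}\bigl(1-\rho_n(z)\bigr)\to\frac{L\theta_n}{\xi_j}.$$

In particular, $\sum A=O(\varepsilon^3)$. Taylor's formula for $\ell$ at $w_0$ yields

$$\Gamma_n=\sum(B-LA)+O(\varepsilon^6)=\frac{n(n-1)L}{12}\,\varepsilon^3\sum_{j=0}^Jt_jP_n(\xi_j)+o(\varepsilon^3).$$

For small enough $\varepsilon$, the finitely many gaps $\Gamma_2,\dots,\Gamma_{n_1}$ have the signs in (21), and every cell has length at most $\delta$. $\square$

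## 6 Scope

The assumption of distinct rewards is harmless. If ties among the best draws are broken uniformly, then $q_i/p_i$ is constant on each class of equal rewards. Merging each class changes neither $W$ nor $D$. Thus $k$ can be read as the number of reward values. By Theorem 1, a reward stored in $b$ bits satisfies (1) for every reference distribution whenever $n\ge2b+6$.

The repaired bound $\ell(W)\le D+2^{-n}$ also holds when $W$ and $D$ are averaged over prompts at a common budget, because $\ell$ is convex.

Theorem 2 is asymptotic. It does not give the exact value of $k_n$ at any particular budget, or the exact region of attainable pairs $(D,W)$. It does show that neither the base $2$ in $2^{-n}$ nor the coefficient $2$ in $2\log_2k$ can be improved in Theorem 1. The proof of Theorem 3 gives no upper bound on the number of responses needed for a prescribed set.

## 7 Prior work

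Beirami et al. [2] state (1). They prove $D\le D_0$ and $W\le w_0$, and they estimate the two differences separately. Gui, Gârbacea and Veitch [5] show that the continuous best-of-n curve lies close to the curve of the optimal policy. Abdaljalil, Serpedin and Kurban [1] study the expected quality of best-of-n under scores with few levels.

The closest work is Goyal's disproof [4]. It gives four responses at $n=2$, and a family with arbitrarily small probabilities at each budget. The gap certified for that family is below $(8n+8)^{-n}$. The lower tangent bound in (3) is taken from [4]. So is the idea of placing a comparatively large lowest cell below a fine upper part. That paper gives no upper bound on the gap and no lower bound on the number of responses. Theorem 3 contains its result for every budget as the case $N=\{n\}$.

Several tools are classical. The logarithmic Sobolev inequality is due to Mueller and Weissler [6]. The formula for $\mathbb E\log Z$ is the familiar expression of entropy through a hazard rate, here the reversed hazard rate. The spacing of the top cells follows the cube-root rule of high-resolution quantization [7]. Poor [8] studies the corresponding loss of divergence under fine quantization.

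## 8 Research process and AI disclosure

An AI model produced the question, the proofs and the text. The proofs use no computer calculation. They have not been formalized or peer reviewed.

## References

[1] Samir Abdaljalil, Erchin Serpedin, and Hasan Kurban. Best-of-N selection with discrete judges: exact analysis and rubric design, 2026. arXiv:2612.10757.

[2] Ahmad Beirami, Alekh Agarwal, Jonathan Berant, Alexander D'Amour, Jacob Eisenstein, Chirag Nagpal, and Ananda Theertha Suresh. Theoretical guarantees on the best-of-n alignment policy. In *Proceedings of the 42nd International Conference on Machine Learning*, PMLR 267, pages 3580–3602, 2025. arXiv:2401.01879.

[3] Jean Dolbeault, Maria J. Esteban, Michal Kowalczyk, and Michael Loss. Sharp interpolation inequalities on the sphere: new methods and consequences, 2012. arXiv:1210.1853.

[4] Dev D. Goyal. Counterexamples to a best-of-n win-rate bound at every budget. Manuscript, 26 October 2026, revised 1 November 2026.

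[5] Lin Gui, Cristina Gârbacea, and Victor Veitch. BoNBoN alignment for large language models and the sweetness of best-of-n sampling, 2024. arXiv:2406.00832.

[6] C. E. Mueller and F. B. Weissler. Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the n-sphere. *Journal of Functional Analysis*, 48:252–283, 1982.

[7] P. F. Panter and W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proceedings of the IRE*, 39:44–48, 1951.

[8] H. V. Poor. Fine quantization in signal detection and estimation. *IEEE Transactions on Information Theory*, 34:960–972, 1988.
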